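# Focusing and the Sharp Penalty Error of WeightedPINN Controls for High-Dimensional Wave Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The WeightedPINN method of Kurbanov, Phung and Tran computes controls from a min–max problem. Each term of the residual carries an adversarial weight, held near 1 by a penalty $\rho$. For the wave equation, they prove that the min–max value vanishes for large $\rho$ if some controlled trajectory has bounded second derivatives. We study what remains of this conclusion when only the data are assumed regular. The data are compactly supported, the control acts near the whole boundary and misses a ball, and the control time exceeds the diameter of the domain. The weights range over all networks with a given Lipschitz bound.

For the linear equation with $d\ge2$ and $0<s<(d+1)/2$, we construct data of Hölder–Zygmund class $C^{1+s}\times C^s$ whose min–max value, over networks of all sizes, is at least $c\rho^{-\beta}$ for large $\rho$, where
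$$\beta=\frac{\gamma}{d+2-\gamma},\qquad \gamma=\min\{3s,\,2s+1\}.$$
For $d\ge8$ and $s\ne1$ we prove the matching upper bound for all data in this class. It rests on a weighted inequality for waves with bounded data that is uniform in the frequency. For $d\ge8$ and $s<1$, the near-minimizers for our data lie at distance of order $\rho^{-\beta/2}$ from the exact state–control pairs.

For the nonlinearity $\kappa|u|$, the value can be at least $c\rho^{-4/(d-1)}$ even for smooth data, in every dimension $d\ge2$. This exponent is optimal when $\kappa$ is small.

## 1. Introduction

Exact controllability of the wave equation is well understood in the energy space [1]. Computing the controls is harder, particularly for nonlinear equations [2] and in many space dimensions. Physics-informed neural networks (PINNs) [3] address this by representing the state and the control as networks and minimizing the residuals of the equation and of the end conditions.

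Kurbanov, Phung and Tran [4] introduced a variant, WeightedPINN, in which an adversary multiplies each term of the residual by its own weight. Their approximation theorem for waves [4, Theorem 3.2] assumes a controlled state $u\in W^{2,\infty}$ and a penalty $\rho\ge(d+4)\|u\|_{W^{2,\infty}}^2$. This is a hypothesis on the unknown trajectory. We show that it cannot be dropped, because a wave may focus before the control reaches it, and we determine the size of the resulting error.

### 1.1. Positioning with respect to existing results

**(A) PINNs for controllability.** Error estimates for the standard loss appear in [5], adversarial pointwise weights in [6], and a numerical comparison of neural methods for wave control in [7]. For linear waves, [4, Theorem 3.4] bounds the distance to the exact state–control pairs by the square root of the WeightedPINN loss. None of these works gives a lower bound for that loss.

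**(B) Focusing.** Waves lose $(d-1)/2$ derivatives in the maximum norm [8, 9]. Thus the threshold $s=(d+1)/2$ for bounded second derivatives is classical, as is the use of radial focusing waves. It does not determine the min–max value, since the networks may violate the equation and the weights cannot concentrate freely.

**(C) Space–time estimates.** Our upper bound is related to Sogge's local smoothing conjecture [10]:
$$\|e^{it\sqrt{-\Delta}}h\|_{L^p([1,2]\times\mathbb R^d)}\le C_\varepsilon\|h\|_{W^{\varepsilon,p}}\quad\text{for }p=\tfrac{2d}{d-1}\text{ and all }\varepsilon>0.\tag{LS}$$
This is a theorem for $d=2$ [11]. A proof for $d=3$ is given in the preprint [12]; see also [13]. The estimate (LS) yields our upper bound only up to a factor $\rho^\varepsilon$.

Heo, Nazarov and Seeger [14] proved local smoothing without the $\varepsilon$-loss for $d\ge4$ and $p>2+4/(d-3)$. Applied at frequency $N$ to cubes of side $r>1/N$, their estimate loses a power of $Nr$. Theorem 3.2 has no such loss. Its proof adapts their combination of a density decomposition with pairwise inner products, together with the two-point counting behind Bourgain's bush argument [15].

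**(D) Nonsmooth nonlinearities.** Limited regularity of solutions with smooth data is known for heat and Schrödinger equations with nonsmooth nonlinearities [16]. In our example, the corner of the nonlinearity creates a singularity on an incoming light cone, and this singularity then focuses.

### 1.2. The control setting and the penalty error

Let $\mathfrak m(\rho)$ be the WeightedPINN min–max value over networks of all sizes. The conclusion of [4, Theorem 3.2] implies $\mathfrak m(\rho)=0$. We call $\mathfrak m(\rho)$ the *penalty error*, since enlarging the networks cannot reduce it. For $0<s<(d+1)/2$, put
$$\beta=\begin{cases}\dfrac{3s}{d+2-3s},& s\le1,\\[2mm] \dfrac{2s+1}{d+1-2s},& s\ge1.\end{cases}\tag{1.1}$$
Under the assumptions of Section 2, the worst penalty error for the linear equation with data in $C^{1+s}\times C^s$ is of order exactly $\rho^{-\beta}$ when $d\ge8$ and $s\ne1$. The lower bound holds for every $d\ge2$. For the same data, the standard PINN loss has infimum zero.

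### 1.3. Structural features of the results

*(i) Two regimes.* The following heuristic explains (1.1). A wave of frequency $N$ and energy $N^{-2s}$ that focuses along the time axis has $|\partial_{tt}u|^2\approx N^{2-2s}|x|^{1-d}$. If this exceeds $\rho$ for $|x|<r$, a Lipschitz weight gains about $N^{2-2s}r^3$. The network can accept this cost or discard the wave at cost $N^{-2s}$. The worst scale is $r=N^{-2/3}$ for $s<1$, and $r=N^{-1}$ for $s>1$.

*(ii) Error of the minimizers.* For $d\ge8$ and $s<1$, the penalty also displaces the near-minimizers, by a distance of order $\rho^{-\beta/2}$ for our data.

*(iii) Scope.* The results concern the continuous loss and weight networks of unrestricted size. They do not cover a fixed weight architecture or the training dynamics. For $2\le d\le7$, the upper bound has an $\varepsilon$-loss and relies on (LS).

Section 2 defines the loss. Section 3 contains the theorems and their proofs, and Section 4 specializes them to $d=10$.

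## 2. Control problem, PINNs and WeightedPINNs

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded smooth domain, and let $\omega\subset\Omega$ be open. Set $Q_T=(0,T)\times\Omega$, $q_T=(0,T)\times\omega$, $\Sigma_T=(0,T)\times\partial\Omega$, $\Gamma=\partial Q_T$ and $\Box=\partial_{tt}-\Delta$. For a globally Lipschitz $v$, consider
$$\begin{gathered}\Box u+v(u)=f\mathbf 1_\omega\ \text{ in }Q_T,\qquad u=0\ \text{ on }\Sigma_T,\\ (u,\partial_tu)(0)=(u_0,u_1),\qquad (u,\partial_tu)(T)=(z_0,z_1).\end{gathered}\tag{2.1}$$
Let $\mathcal A$ be the set of finite-energy solutions $(u,f)$ with $f\in L^2(q_T)$. Distances to $\mathcal A$ are taken in the norm $\max_t\|(u,\partial_tu)(t)\|_{H^1\times L^2}+\|f\|_{L^2(q_T)}$.

We write $\mathcal D^s$ for the class of data $(u_0,u_1),(z_0,z_1)\in C^{1+s}\times C^s$ with compact support in $\Omega$, where $C^s=B^s_{\infty,\infty}$ and $s>0$.

The weighted equation residual of [4] is
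$$\|\bar{\mathcal R}_Q\|^2=\frac1{|Q_T|}\Big\|\phi_0\,\partial_{tt}u-\sum_{i=1}^d\phi_i\,\partial_{x_ix_i}u+\phi_{d+1}v(u)-\phi_{d+2}f\mathbf 1_\omega\Big\|^2_{L^2(Q_T)}.$$
The boundary residual $\|\bar{\mathcal R}_\Gamma\|^2$ is $|\Gamma|^{-1}$ times the sum of the following terms, each with its own weights:

- $\|\phi u\|^2_{L^2(\Sigma_T)}$, and $\|\phi\,\partial u\|^2_{H^{1/2}(\Sigma_T)}$ for the first derivatives $\partial u$;
- $\|\phi y-\phi'g\|^2_{L^2(\Omega)}$ at $t=0$ and $t=T$, where $y$ is $u$ or one of its first derivatives and $g$ is the value prescribed for $y$.

The penalty $\|\mathcal R_{NN}\|^2$ is the sum of $\|\phi-1\|_{L^2}^2$ over all weights, each taken on the set where the weight is used and with the same normalizing factor. Define
$$\mathcal J_\rho(u,f)=\sup_{\text{weights}}\big\{\|\bar{\mathcal R}_Q\|^2+\lambda\|\bar{\mathcal R}_\Gamma\|^2-\rho\|\mathcal R_{NN}\|^2\big\},\qquad \mathfrak m(\rho)=\inf_{u,f}\mathcal J_\rho(u,f),$$
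where $\lambda>0$ is fixed and $u,f$ range over tanh networks of all sizes. Setting every weight equal to 1 gives the standard PINN loss.

We assume throughout:

- **(H1)** $\omega$ contains a neighborhood of $\partial\Omega$ in $\Omega$, and $T>\operatorname{diam}\Omega$.
- **(H2)** $\Omega\setminus\overline\omega\ne\emptyset$.
- **(H3)** For a fixed $M>1$, each weight ranges over all tanh networks with $|\phi|+|\partial_t\phi|+\sum_i|\partial_{x_i}\phi|\le M$ on $\overline{Q_T}$.

Here (H1) is (A4)–(A5) of [4], and the bound in (H3) is (A2) of [4].

Tanh networks are dense in every $C^k(\overline{Q_T})$ [17]. By (H3) and the trace theorem, $\mathcal J_\rho$ is continuous on $H^2(Q_T)\times L^2(q_T)$. Hence $\mathfrak m(\rho)$ is also the infimum over this space.

Constants may depend on the data and on all fixed parameters, but not on $\rho$. Frequencies $N$ are powers of 2. We put $R=\Box u+v(u)-f\mathbf 1_\omega$, and let $\mathcal E(u)$ be the sum of the $H^1\times L^2$ errors in the two end conditions. Finally, $\Psi_L$ denotes the 1-Lipschitz functions $\psi$ with $|\psi|\le1$ and compact support in $[-L,L]\times\mathbb R^d$.

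**Lemma 2.1.** *Let $(u,f)\in H^2(Q_T)\times L^2(q_T)$ and $J=\mathcal J_\rho(u,f)$.*

*(a) We have $\|R\|_2^2+\mathcal E(u)^2\le CJ$. Moreover, whenever $\|\psi\|_{C^1(\overline{Q_T})}\le1$,*
$$\|\psi\,\partial_{tt}u\|_2^2\le C\big(J+\rho\|\psi\|_2^2\big).$$

*(b) Suppose that $R=0$ and that $u$ vanishes for $x$ outside a fixed compact subset of $\Omega$. Put $A=(|D^2_{t,x}u|+|v(u)|)\mathbf 1_{Q_T}$. Then, for large $\rho$,*
$$J\le C\mathcal E(u)^2+C\sup_{\psi\in\Psi_{2T}}\big\{\|\psi A\|_2^2-c\rho\|\psi\|_2^2\big\}.$$

*Proof.* For the first bound in (a), set all weights equal to 1. For the second, change only $\phi_0$, and let it approximate $1+c\psi$ in $C^1$. This is allowed for small $c=c(M,d)$ and gives
$$\|R+c\psi\,\partial_{tt}u\|_2^2\le|Q_T|J+\rho c^2\|\psi\|_2^2.$$

In (b), the lateral terms vanish. In an end term, write
$$\phi y-\phi'g=\phi(y-g)+(\phi-1)g-(\phi'-1)g.$$
As in [4], the penalty absorbs the last two summands once $\rho\ge3\lambda\|g\|_\infty^2$. Since $R=0$, the weighted equation residual is bounded pointwise by $CA\sum_i|\phi_i-1|$. Cut off $\phi_i-1$ in $x$ outside the support of $u$, reflect it across $t=0$ and $t=T$, and cut it off in time. This gives a fixed multiple of an element of $\Psi_{2T}$ with $L^2$ norm at most $C\|\phi_i-1\|_{L^2(Q_T)}$. ∎

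## 3. Theoretical error estimates

Write $U(t)=e^{-it\sqrt{-\Delta}}$ on $\mathbb R^d$, and $B_r=B(0,r)$. By (H2), we may choose the origin and $a>0$ so that $B_{10a}\subset\Omega\setminus\overline\omega$ and $10a<T$. The control has no influence on the cone
$$\mathcal C=\{t\ge0,\ |x|+t<10a\}.$$

### 3.1. Lower bounds for the linear wave equation

**Theorem 3.1.** *Assume (H1)–(H3). Let $v=0$, $d\ge2$ and $0<s<(d+1)/2$. There are data in $\mathcal D^s$ with the following properties.*

*(a) For all large $\rho$, we have $\mathfrak m(\rho)\ge c\rho^{-\beta}$.*

*(b) If $s<1$, then for each $C_1$ there is $c_1>0$ such that, for all large $\rho$,*
$$\mathcal J_\rho(u,f)\le C_1\rho^{-\beta}\quad\Longrightarrow\quad\operatorname{dist}((u,f),\mathcal A)\ge c_1\rho^{-\beta/2}.$$

*Remark 3.1.* Since $\mathfrak m$ is nonincreasing, these data have $\mathfrak m(\rho)>0$ for every $\rho$. Also $\beta\to0$ as $s\to0$. Hence no algebraic rate holds on the class $W^{1,\infty}\times L^\infty$ of data used in [4].

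*Proof.* **Step 1: the data.** Let
$$\varphi_N(x)=N^{(d-1)/2}\int_{S^{d-1}}e^{iNx\cdot e}\,de.$$
This function is real and solves $-\Delta\varphi_N=N^2\varphi_N$. Bessel asymptotics give
$$|\nabla^k\varphi_N|\le C_kN^k|x|^{-(d-1)/2},\qquad \|\varphi_N\|^2_{L^2(B_r)}\ge cr\quad(r\ge1/N).$$
Choose $\zeta\in C_c^\infty(\{a/2<|x|<9a\})$ equal to 1 for $a\le|x|\le8a$. Set
$$u_0=z_0=z_1=0,\qquad u_1=\zeta\sum_NN^{-s}\varphi_N.$$
The derivative bounds show that $u_1\in C^s$.

Let $w$ be the free wave on $\mathbb R^d$ with data $(0,u_1)$. Every admissible state equals $w$ in $\mathcal C$. On $I\times B_a$, with $I=[3a,4a]$, we have
$$w=\sum_NN^{-s-1}\sin(Nt)\varphi_N+\text{a smooth function}.$$
Indeed, the data removed by $\zeta$ in $|x|>8a$ have not yet arrived. Those removed in $|x|<a$ contribute only through the interior of the light cone, where the fundamental solution is smooth.

Fix a nonzero $\theta\ge0$ in $C_c^\infty(3a,4a)$ and define
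$$L_Nu(x)=\int\partial_{tt}u\;\theta(t)\sin(Nt)\,dt=-\int\partial_tu\;\partial_t\big(\theta(t)\sin(Nt)\big)\,dt.$$
The smooth function and the frequencies other than $N$ contribute $O(N^{-n})$ to $L_Nw$, for every $n$. Thus, for large $N$ and $1/N\le r\le a$,
$$\|L_Nw\|^2_{L^2(B_r)}\ge cN^{2-2s}r.\tag{3.1}$$

**Step 2: comparison with an arbitrary pair.** Let $J=\mathcal J_\rho(u,f)$. Apply Lemma 2.1(a) to a bump $\psi(x)$ that equals $cr$ on $B_r$ and is supported in $B_{2r}$. This gives
$$\|L_Nu\|^2_{L^2(B_r)}\le C(r^{-2}J+\rho r^d).\tag{3.2}$$

Put $\bar u=u-w$ and $D=\max_{t\in I}\|(\bar u,\partial_t\bar u)(t)\|_{H^1\times L^2(B_{3a})}$. Then $D\le\operatorname{dist}((u,f),\mathcal A)$. Since $\Box\bar u=R$ in $\mathcal C$, the energy inequality also gives $D^2\le CJ$.

We use the classical local energy estimate
$$\int_{\mathbb R}\int_{B_r}|U(t)h|^2\,dx\,dt\le Cr\|h\|_2^2.$$
It follows by splitting the spectrum into regions where $\pm\xi_i\ge|\xi|/\sqrt d$ and applying Plancherel's theorem on the hyperplanes $x_i=\text{const}$.

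Divide $I$ into intervals of equal length $\tau$. On each, apply this estimate with Duhamel's formula and finite speed of propagation. Summing gives
$$\|\partial_t\bar u\|^2_{L^2(I\times B_r)}\le Cr(\tau^{-1}D^2+\tau J).$$
Hence $\|L_N\bar u\|_{L^2(B_r)}^2\le CN^2r(\tau^{-1}D^2+\tau J)$. With (3.1) and (3.2), we obtain, for a small fixed $c$,
$$\rho r^{d-1}\le cN^{2-2s}\quad\Longrightarrow\quad N^{-2s}\le C\Big(\frac{J}{N^2r^3}+\frac{D^2}{\tau}+\tau J\Big).\tag{3.3}$$

**Step 3: choice of scales.** For $s\ge1$, take $r=1/N$, $\tau=a$ and the least $N$ allowed in (3.3). Then $N^{d+1-2s}\asymp\rho$ and $J\ge cN^{-2s-1}$, which is (a).

For $s<1$, take $r=\Lambda N^{-2/3}$ with $\Lambda\ge1$ fixed, and again the least allowed $N$. Then $N^{-2s}\asymp(\Lambda^{d-1}\rho)^{-\beta}$, so
$$\Lambda^{-(d-1)\beta}\rho^{-\beta}\le C\big(\Lambda^{-3}J+\tau^{-1}D^2+\tau J\big).$$
The choice $\Lambda=1$, $\tau=a$ gives (a). For (b), note that $(d-1)\beta<3$. If $J\le C_1\rho^{-\beta}$, we can therefore absorb both terms containing $J$ by taking $\Lambda$ large and then $\tau$ small. ∎

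### 3.2. A weighted estimate for waves with bounded data

**Theorem 3.2.** *Let $d\ge8$, $L>0$ and $N\ge1$. Suppose that $h$ has Fourier support in $\{N/2\le|\xi|\le2N\}$ and that $\|h\|_2,\|h\|_\infty\le1$. Then $W=U(t)h$ satisfies*
$$\|\psi W\|_{L^2(\mathbb R^{1+d})}\le C(d,L)\,\|\psi\|_2^{3/(d+2)}\qquad(\psi\in\Psi_L).\tag{3.4}$$
*In any dimension $d\ge2$ in which (LS) holds, (3.4) holds with an additional factor $C_\varepsilon N^\varepsilon$.*

*Proof.* All times below lie in a bounded interval depending on $L$, and $n$ denotes an arbitrarily large exponent.

**Step 1: localization.** Let $\tilde P$ be a smooth radial cutoff to frequencies of order $N$, equal to 1 for $N/8\le|\xi|\le8N$. By stationary phase, the kernel of $U(t)\tilde P$ obeys
$$|k_t(x)|\le C_nN^d(1+N|t|)^{-(d-1)/2}\big(1+N\big||x|-|t|\big|\big)^{-n}.\tag{3.5}$$
Integration and Schur's test give, for balls $B,B'$ of radius $r$,
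$$|W|\le CN^{(d-1)/2},\qquad \|\mathbf 1_{B'}U(t)\tilde P\mathbf 1_B\|_{2\to2}\le C(Nr^2/|t|)^{(d-1)/2}.\tag{3.6}$$

Let $|e|=1$ and $1/N\le\alpha\le1$. Call a multiplier $m$ *adapted to $(e,\alpha)$* if $|\nabla^km|\le C_k(N\alpha)^{-k}$ and $m$ is supported where $N/8\le|\xi|\le8N$ and $|\xi/|\xi|-e|\le C\alpha$. For such $m$ and any sets $S,S'$,
$$\|\mathbf 1_{S'}U(t)m(D)\mathbf 1_S\|_{2\to2}\le C_n\Big(1+\frac{\operatorname{dist}(S',S+te)}{b_0}\Big)^{-n},\qquad b_0=\alpha|t|+\frac1{N\alpha}.\tag{3.7}$$
Indeed, the derivatives of order $k$ of $m(\xi)e^{-it(|\xi|-e\cdot\xi)}$ are $O(b_0^k)$. Cutting its kernel smoothly to $|x|\asymp\delta$ convolves this symbol with a function whose moments vanish. The resulting multiplier is $O((b_0/\delta)^n)$, and we sum over dyadic $\delta$.

Next, if $(N\alpha)^{-1}\le b\le C\alpha$, then for every $x$,
$$\|U(t)m(D)h\|^2_{L^2(B(x,b))}\le Cb\,\alpha^{d-1}.\tag{3.8}$$
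To prove this, split $\mathbb R^d$ into the sets $S_{ik}$, $i,k\ge0$, of points $y$ with
$$1+\frac{\big||y-x|-|t|\big|}{b}\in[2^i,2^{i+1}),\qquad 1+\frac{|x-y-te|}{\alpha}\in[2^k,2^{k+1}).$$
We have $\|h\mathbf 1_{S_{ik}}\|_2^2\le|S_{ik}|\le C2^ib(2^k\alpha)^{d-1}$. By (3.7), the operator $\mathbf 1_{B(x,b)}U(t)m(D)\mathbf 1_{S_{ik}}$ has norm $O(2^{-kn})$.

Its norm is also $O(2^{-in})$. For $i\ge4$, put $B'=B(x,2^{i-2}b)$ and write
$$U(t)m(D)=m(D)\mathbf 1_{\mathbb R^d\setminus B'}U(t)\tilde P+m(D)\mathbf 1_{B'}U(t)\tilde P.$$
For the first part, use (3.7) at time 0. For the second, (3.5) bounds the squared Hilbert–Schmidt norm of $\mathbf 1_{B'}U(t)\tilde P\mathbf 1_{S_{ik}}$ by $C(N2^ib)^{d-n}$, and $Nb\ge1$. Summing over $i$ and $k$ proves (3.8).

Every space–time cube $Q$ of side $r\le1$ therefore satisfies
$$\int_Q|W|^2\le Cr^2.\tag{3.9}$$
For $r\ge1/N$ this follows from (3.8) with $\alpha=1$, and for $r<1/N$ from (3.6). This step is valid for all $d\ge2$.

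**Step 2: sparse families of cubes.** Since $d\ge8$, we can fix $q$ and $\varepsilon>0$ with
$$\frac{d+2}3<q<q_1:=d-1-q-2\varepsilon.$$
In particular, $q_1>3$. Let $\mathcal Q$ be a finite family of dyadic cubes of side $r\in[1/N,1]$. Assume that every dyadic cube of side $\ell r\le1$ contains at most $\ell^{q+1}$ of them. With $X=r\,\#\mathcal Q$, we claim that
$$\sum_{Q\in\mathcal Q}\int_Q|W|^2\le Cr(1+X)^{1/q_1}.\tag{3.10}$$

Choose a real Schwartz function $\chi$ with $\chi\ge1$ on $[-1,1]^d$ and Fourier support in $B_{1/8}$. If $Q$ has center $(t_Q,x_Q)$, put
$$\chi_Q=\mathbf 1_{\{|t-t_Q|\le r/2\}}\,\chi\Big(\frac{x-x_Q}r\Big),\qquad G_Q=\chi_QW,\qquad F_Q=\int U(-t)(\chi_QG_Q)(t)\,dt.$$
It suffices to bound
$$\mu:=\sum_Q\|G_Q\|_2^2=\Big\langle\sum_QF_Q,\,h\Big\rangle\le\Big\|\sum_QF_Q\Big\|_2.$$

Take a dyadic $\ell_0\ge4$ with $\ell_0\asymp(1+X)^{1/q_1}$, and group the cubes into time intervals of length $\ell_0r$. Since $\sum_Q\chi_Q^2\le C$, the Cauchy–Schwarz inequality gives $\|\sum F_Q\|_2^2\le C\ell_0r\sum\|G_Q\|_2^2$ for each group. Thus equal and adjacent groups contribute $O(\ell_0r\mu)$ to $\|\sum_Q F_Q\|_2^2$, and
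$$\mu^2\le C\ell_0r\mu+\sum_{\ell\ge\ell_0\text{ dyadic}}\Sigma_\ell,\qquad \Sigma_\ell=\sum_{\ell r\le|t_Q-t_{Q'}|<2\ell r}|\langle F_Q,F_{Q'}\rangle|.\tag{3.11}$$

Fix $\ell$. We may assume $\ell r\le C$, since otherwise $\Sigma_\ell=0$. Set
$$\alpha=\max\{(Nr)^{-1},\ell^{-1}\},\qquad b=\alpha\ell r,$$
so that $(N\alpha)^{-1}\le r\le b\le C\alpha$. Choose $\alpha$-separated unit vectors $e_j$ and multipliers $m_j\ge0$ adapted to $(e_j,\alpha)$, with $\sum_jm_j=1$ for $N/4\le|\xi|\le4N$. Define
$$G_{Qj}=m_j(D)G_Q,\qquad F_{Qj}=\int U(-t)(\chi_QG_{Qj})(t)\,dt.$$
Multiplication by $\chi_Q$ moves frequencies by at most $N\alpha/8$. Hence there are wider adapted multipliers $\tilde m_j$ such that
$$F_{Qj}=\tilde m_j(D)F_{Qj},\qquad \|G_{Qj}\|_2\le C\|\chi_Q\,\tilde m_j(D)W\|_2.$$
Also $F_Q=\sum_jF_{Qj}$ and $\sum_{Q,j}\|G_{Qj}\|_2^2\le\mu$. The product $\langle F_{Qj},F_{Q'j'}\rangle$ vanishes unless $|e_j-e_{j'}|\le C\alpha$, which we write as $j\sim j'$.

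We bound this product in two ways, expanding $\chi$ into a rapidly convergent sum of pieces supported in unit cubes. By (3.6) and unitarity, it is at most
$$Cr(\alpha\ell)^{-(d-1)/2}\|G_{Qj}\|_2\|G_{Q'j'}\|_2.$$
By (3.7), the factor $(\alpha\ell)^{-(d-1)/2}$ may be replaced by any positive power of
$$\vartheta_j(Q,Q')=\big(1+b^{-1}|x_{Q'}-x_Q-(t_{Q'}-t_Q)e_j|\big)^{-4d}.$$
Since $1\le\alpha\ell\le\ell$, a geometric mean of the two bounds gives
$$|\langle F_{Qj},F_{Q'j'}\rangle|\le Cr\ell^\varepsilon(\alpha\ell)^{-(d-1)/2}\,\vartheta_j(Q,Q')\,\|G_{Qj}\|_2\|G_{Q'j'}\|_2.\tag{3.12}$$

We now estimate two sums over the pairs occurring in $\Sigma_\ell$. The points $(t_{Q'}-t_Q)e_j$ are $b$-separated, so
$$\sum_j\vartheta_j(Q,Q')\le C\Big(1+\frac{|x_{Q'}-x_Q|}{\ell r}\Big)^{-2d}.$$
Sparseness then yields
$$\sum_{Q,Q'}\sum_{j\sim j'}\vartheta_j(Q,Q')\le C\,\frac Xr\,\ell^{q+1}.\tag{3.13}$$
For fixed $Q$ and $j\sim j'$, the weight $\vartheta_j(Q,\cdot)$ decays at each time away from a ball of radius $b$. Integrating (3.8) over a time interval of length $O(\ell r)$ gives
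$$\sum_{Q'}\vartheta_j(Q,Q')\|G_{Q'j'}\|_2^2\le C\ell r\,b\,\alpha^{d-1}\le C(\ell r)^2\alpha^{d-1}.$$
Consequently,
$$\sum_{Q,Q'}\sum_{j\sim j'}\vartheta_j(Q,Q')\|G_{Qj}\|_2^2\|G_{Q'j'}\|_2^2\le C(\ell r)^2\alpha^{d-1}\mu.\tag{3.14}$$

Sum (3.12) using Cauchy–Schwarz, (3.13) and (3.14). The powers of $\alpha$ cancel, and with them all dependence on $N$:
$$\Sigma_\ell\le Cr^{3/2}(X\mu)^{1/2}\ell^{(3-q_1)/2}.$$
Since $q_1>3$ and $X\le C\ell_0^{q_1}$, inequality (3.11) becomes
$$\mu^2\le C\ell_0r\mu+C(\ell_0r)^{3/2}\mu^{1/2}.$$
Thus $\mu\le C\ell_0r$, which proves (3.10).

**Step 3: arbitrary families.** Let $E$ be a finite union of dyadic cubes of side $r\le1$. We claim that
$$\int_E|W|^2\le C\min\big\{r^{1-d}|E|,\ (r^{q-d}|E|)^{1/q}\big\}.\tag{3.15}$$
The first bound is (3.9).

For the second, suppose first that $r\ge1/N$, and put $r_1=(r^{q-d}|E|)^{1/q}$. Among the covers of $E$ by dyadic cubes with sides in $[r,1]$, choose one that minimizes $\sum(\text{side})^{q+1}$. This sum is at most $r_1^q$.

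By minimality, the chosen cubes of each side $r'$ form a family as in Step 2, with $X\le(r_1/r')^q$. Using (3.10) for $r'\le r_1$ and (3.9) for $r'>r_1$, we obtain
$$\int_E|W|^2\le C\sum_{r'\le r_1}r'(r_1/r')^{q/q_1}+C\sum_{r'>r_1}r'(r_1/r')^q\le Cr_1.$$

Now let $r<1/N$. For $0<\nu<1$, let $E^\nu$ be the union of the dyadic cubes $Q$ of side $1/N$ with $|E\cap Q|>\nu|Q|$. Then $|E^\nu|\le|E|/\nu$. Sobolev's inequality on each such cube gives
$$\int_E|W|^2\le\sum_Q|E\cap Q|\sup_Q|W|^2\le C\sum_{k\le d+1}\int_0^1\!\!\int_{E^\nu}|N^{-k}D^k_{t,x}W|^2\,d\nu.$$
Each component of $N^{-k}D^k_{t,x}W$ is a bounded multiple of a wave satisfying our hypotheses. By the previous case, the right side is at most $C(N^{d-q}|E|)^{1/q}$. This proves (3.15).

**Step 4: Lipschitz weights.** Put $c_d=2\sqrt{d+1}$. For dyadic $r\le1$, let $E_r$ be the union of the dyadic cubes of side $r$ that meet $\{c_dr<|\psi|\le2c_dr\}$. Then $|\psi|\ge r$ on $E_r$, so
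$$\psi^2\le C\sum_rr^2\mathbf 1_{E_r},\qquad r^2|E_r|\le\|\psi\|_2^2.\tag{3.16}$$
Write $\|\psi\|_2^2=r_0^{d+2}$. By (3.15),
$$\|\psi W\|_2^2\le C\sum_rr^3\min\big\{(r_0/r)^{d+2},\ (r_0/r)^{(d+2)/q}\big\}\le Cr_0^3,$$
because $(d+2)/q<3<d+2$. This is (3.4).

Finally, assume (LS). Rescaling dyadic time intervals gives $\|W\|_{L^{2d/(d-1)}}\le C_\varepsilon N^\varepsilon$ on any bounded time interval. By Hölder's inequality, (3.15) holds with $q=d$ and an extra factor $N^{2\varepsilon}$. Step 4 applies because $(d+2)/d<3$. ∎

### 3.3. Upper bounds for the linear wave equation

We use the following regularity result of Dehman–Lebeau [18] and Ervedoza–Zuazua [19].

> **(HUM)** Suppose that an open subset of a flat torus satisfies the geometric control condition in time $T$. Then a linear operator assigns to each target in $H^1\times L^2$ a control, supported in that subset, which steers the linear wave equation from rest to the target. For every $\sigma\ge0$, this operator is bounded from $H^{1+\sigma}\times H^\sigma$ to $C([0,T];H^\sigma)$.

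Embed $\overline\Omega$ in a large torus $\mathbb T^d$. Since $T>\operatorname{diam}\Omega$, the result applies to $\mathbb T^d\setminus\overline\Omega$. In particular, any two smooth states on $\overline\Omega$ are joined by a $C^2$ solution of $\Box w_*=0$ in $\overline{Q_T}$, with no lateral boundary condition.

**Theorem 3.3.** *Assume (H1)–(H3). Let $v=0$, let the data belong to $\mathcal D^s$, and let $\rho$ be large.*

*(a) If $d\ge8$, $0<s<(d+1)/2$ and $s\ne1$, then $\mathfrak m(\rho)\le C\rho^{-\beta}$. For $s=1$ the same bound holds with an extra factor $(\log\rho)^3$.*

*(b) If (LS) holds in dimension $d$, as it does for $d=2$, then $\mathfrak m(\rho)\le C_\varepsilon\rho^{-\beta+\varepsilon}$ for $0<s<(d+1)/2$.*

*(c) For $d\ge2$ and $s>(d+1)/2$, we have $\mathfrak m(\rho)=0$.*

*(d) For $d\ge2$ and $s>0$, the set $\mathcal A$ is nonempty and the standard PINN loss has infimum zero.*

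*Remark 3.2.* By [4, Theorem 3.4], network pairs satisfy $\operatorname{dist}((u,f),\mathcal A)\le C\mathcal J_\rho(u,f)^{1/2}$. Let $d\ge8$ and $s<1$, and take the data of Theorem 3.1. Every network pair whose loss is within a fixed factor of $\mathfrak m(\rho)$ then satisfies
$$\operatorname{dist}((u,f),\mathcal A)\asymp\rho^{-3s/(2(d+2-3s))}.$$

*Proof.* We follow Russell's extension method [20]. Let $w$ be the sum of two free waves on $\mathbb R^d$, one with data $(u_0,u_1)$ at time $0$ and one with data $(z_0,z_1)$ at time $T$. Since $T>\operatorname{diam}\Omega$, each is smooth near $\overline\Omega$ at the opposite end time. Choose $w_*$ as above so that $w+w_*$ has the prescribed data on $\overline\Omega$ at both ends.

Fix $\eta\in C_c^\infty(\Omega)$ equal to 1 near $\Omega\setminus\omega$ and on the supports of the data. Let $w=\sum_{N\ge1}w_N$ be a Littlewood–Paley decomposition in $x$, with $w_1$ containing the low frequencies. Set
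$$u=\eta\Big(w_*+\sum_{N\le K}w_N\Big),\qquad f=\Box u.$$
Then $f$ vanishes outside $q_T$, $R=0$ and $\mathcal E(u)\le CK^{-s}$. The choice $K=\infty$ gives an element of $\mathcal A$. This proves (d).

Let $N\ge2$. Every derivative of $w_N$ of order at most two is a sum of four terms $CN^{1-s}U(\pm(t-t_0))h$, with $t_0\in\{0,T\}$ and $h$ as in Theorem 3.2. Use (3.6) for $N\le N_0$ and (3.4) for $N>N_0$. For $\psi\in\Psi_{2T}$, this gives
$$\|\psi A\|_2\le Cb_1\|\psi\|_2+Cb_2\|\psi\|_2^{3/(d+2)},$$
where
$$b_1=\sum_{N\le N_0}N^{(d+1)/2-s},\qquad b_2=\sum_{N_0<N\le K}N^{1-s}.$$
If $b_1^2\le c\rho$ with $c$ small, Lemma 2.1(b) and Young's inequality yield
$$\mathfrak m(\rho)\le CK^{-2s}+C\rho\,(b_2^2/\rho)^{(d+2)/(d-1)}.\tag{3.17}$$

Part (a) follows from these choices.

- For $s<1$, take $N_0=1$ and $K\asymp\rho^{3/(2(d+2-3s))}$. Then $b_2\le CK^{1-s}$, and both terms in (3.17) are $O(\rho^{-\beta})$.
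- For $s=1$, take $N_0=1$ and $K\asymp\rho$. Then $b_2\le C\log\rho$, and $2(d+2)/(d-1)<3$.
- For $1<s<(d+1)/2$, take $N_0^{d+1-2s}$ comparable to a small multiple of $\rho$, and let $K\to\infty$. Then $b_2\le CN_0^{1-s}$, so $\mathfrak m(\rho)\le CN_0^{-2s-1}\le C\rho^{-\beta}$.

For (b), each summand of $b_2$ acquires a factor $N^\varepsilon$, and the same choices apply, with $K\asymp\rho^2$ if $s=1$. For (c), take $N_0=K\to\infty$. Then $b_1$ stays bounded and $b_2=0$, so (3.4) is not needed. ∎

*Remark 3.3.* Suppose that the interior weights are only required to satisfy $|\phi|\le M$, as in [4, Remark 3.1]. Then the sharp exponent is $2s/(d+1-2s)$, for all $d\ge2$ and $0<s<(d+1)/2$. For the lower bound, use a bump of fixed height in (3.2), which replaces $r^{-2}J$ by $J$, and take $r=1/N$. For the upper bound, take $K^{d+1-2s}$ comparable to a small multiple of $\rho$, so that $A^2\le c\rho$ pointwise.

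### 3.4. A Lipschitz nonlinearity with smooth data

**Theorem 3.4.** *Assume (H1)–(H3). Let $d\ge2$ and $v(u)=\kappa|u|$ with $\kappa>0$.*

*(a) There are data in $C_c^\infty(\Omega)$ such that $\mathfrak m(\rho)\ge c\rho^{-4/(d-1)}$ for all large $\rho$.*

*(b) There is $\kappa_0=\kappa_0(\Omega,T)>0$ with the following property. If $\kappa\le\kappa_0$, then for all data in $C_c^\infty(\Omega)$, the set $\mathcal A$ is nonempty and the standard PINN loss has infimum zero. Moreover, $\mathfrak m(\rho)\le C_\varepsilon\rho^{-4/(d-1)+\varepsilon}$ for every $\varepsilon>0$ and all large $\rho$.*

*Remark 3.4.* The nonlinearity is globally Lipschitz, as required in [4]. Thus the hypothesis $u\in W^{2,\infty}$ of [4, Theorem 3.2] cannot be replaced by $C^\infty$ regularity of the data, even when the Lipschitz constant is arbitrarily small.

*Proof of (a).* **Step 1: a solution vanishing on part of a light cone.** Write $r=|x|$. Near $(t,r)=(0,a)$, solve the linear Goursat problem
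$$\tilde w_{tt}-\tilde w_{rr}-\frac{d-1}r\tilde w_r+\kappa\tilde w=0,\qquad \tilde w=a-t-r\ \text{ on the lines }r\pm t=a.$$
Its solution is smooth and vanishes on $r+t=a$. It has $\tilde w_t=\tilde w_r=-1$ at $(0,a)$, so $\tilde w\ge0$ at nearby points with $r+t\le a$.

Choose radial $u_0,u_1\in C_c^\infty(B_{2a})$ equal to the Cauchy data of $\tilde w$ near $r=a$, and set $z_0=z_1=0$. Let $w$ solve $\Box w+\kappa|w|=0$ on $\mathbb R^d$ with data $(u_0,u_1)$.

Since $|w|\in L^\infty_tH^1$, we have $w\in C_tH^2\cap C^1_tH^1$. Radial functions satisfy $r^{d-1}|y(r)|^2\le C\|y\|_{H^1}^2$. Hence $w$ is $C^1$ for $r>0$, and
$$r^{(d-1)/2}|w_t(t,r)|\le C.\tag{3.18}$$
By local uniqueness, $w=\tilde w$ in a small triangle $\{t\ge0,\ a-\delta+t\le r\le a-t\}$. Therefore, with $Z=\{t\in(0,a):w(t,a-t)=0\}$,
$$I_*:=\int_Z(a-t)^{(d-1)/2}|w_t(t,a-t)|\,dt>0.$$

**Step 2: the value at the focus.** Take $g\in C_c^\infty(\mathbb R^{1+d})$, radial in $x$, with $\int g\ne0$. Let $\Phi$ solve $\Box\Phi=g$ and vanish for large $t$. Put $p=r+t$, so that $\Phi$ is supported in $\{p\le C\}$.

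We use the classical decay estimate and Friedlander's asymptotics [21, Section 6.2]:
$$|\partial_t\Phi|\le C(1+|t|)^{-(d-1)/2}(1+|p|)^{-(d+1)/2},$$
$$r^{(d-1)/2}\partial_t\Phi\to F'(p)\quad\text{as }t\to-\infty\text{ with }p\text{ fixed}.$$
Here $F$ is smooth and tends to 0 at $\pm\infty$. It is not identically zero, because $\|F'\|_2^2$ is proportional to the energy of $\Phi$ at large negative times. After translating $g$ in time, we may assume that $F(0)\ne0$.

Set $g_N=N^{d+1}g(N(t-a),Nx)$ and $\Phi_N=N^{d-1}\Phi(N(t-a),Nx)$, so that $\Box\Phi_N=g_N$. The free wave with data $(u_0,u_1)$ is smooth. Duhamel's formula and one integration by parts therefore give
$$\int g_N\,\partial_{tt}w=O(1)+\kappa\int_{\mathbb R^d}\partial_t\Phi_N(0,x)\,|u_0|\,dx+\kappa\int_{t>0}\partial_t\Phi_N\,\partial_t|w|.$$
The integral over $\mathbb R^d$ is $o(N^{(d-1)/2})$, by the decay estimate and because $u_0$ vanishes at $r=a$.

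In the last integral, use polar coordinates and substitute $r=a-t+p/N$. It becomes $|S^{d-1}|N^{(d-1)/2}$ times
$$\iint_{t>0,\ r>0}\Big[(Nr)^{(d-1)/2}(\partial_t\Phi)(N(t-a),Nr)\Big]\Big[r^{(d-1)/2}\partial_t|w|(t,r)\Big]\,dp\,dt.\tag{3.19}$$
The first bracket is bounded by $C(1+|p|)^{-(d+1)/2}$ and vanishes for $t>a+C/N$. For $t<a$ it tends to $F'(p)$. The second bracket is bounded by (3.18), and its limit depends on whether $t\in Z$.

If $t\in(0,a)\setminus Z$, the limit is independent of $p$. It contributes nothing, since $\int F'=0$.

For almost every $t\in Z$, the derivative of $t\mapsto w(t,a-t)$ vanishes, so $w_t=w_r$ at $(t,a-t)$. Since $\partial_t|w|=w_t\operatorname{sgn}w$, the limit is then
$$(a-t)^{(d-1)/2}|w_t(t,a-t)|\operatorname{sgn}p.$$

By dominated convergence, (3.19) tends to $-2F(0)I_*\ne0$. Hence, for large $N$,
$$\Big|\int g_N\,\partial_{tt}w\Big|^2\ge cN^{d-1}.\tag{3.20}$$

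**Step 3: comparison.** Let $J=\mathcal J_\rho(u,f)$. Apply Lemma 2.1(a) to a space–time bump of radius $C/N$ that equals $c/N$ on $\operatorname{supp}g_N$. Since $\|g_N\|_2^2\le CN^{d+1}$, this gives
$$\Big|\int g_N\,\partial_{tt}u\Big|^2\le C(N^{d+3}J+\rho).$$
The energy inequality and Gronwall's lemma bound $\partial_t(u-w)$ by $CJ^{1/2}$ in $L^2$ on each time slice of $\mathcal C$. Thus
$$\Big|\int g_N\,\partial_{tt}(u-w)\Big|^2\le CJ\|\partial_tg_N\|^2_{L^1_tL^2_x}\le CN^{d+2}J.$$
With (3.20), we obtain $N^{d-1}\le C(N^{d+3}J+\rho)$. Taking $N^{d-1}$ comparable to a large multiple of $\rho$ gives $J\ge cN^{-4}\ge c\rho^{-4/(d-1)}$. ∎

*Proof of (b).* We work on $\mathbb T^d$. By (HUM), there is a linear operator $\mathcal S$ such that $\Box\mathcal SG=G$ in $Q_T$ and $\mathcal SG$ has zero Cauchy data at both ends. For each $\sigma\ge0$, it is bounded from $L^\infty_tH^\sigma$ to $C_tH^{1+\sigma}\cap C_t^1H^\sigma$, and $\Box\mathcal SG\in L^\infty_tH^\sigma$.

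Let $w_*$ be the trajectory given by (HUM) that joins the two smooth states. For $\kappa\le\kappa_0$, the contraction principle in $C_tL^2$ solves
$$w=w_*-\kappa\,\mathcal S|w|.$$
The map $y\mapsto|y|$ is bounded on real-valued $H^\nu$ for $0\le\nu<3/2$ [22]. Bootstrapping therefore gives, for every $0<\sigma<1/2$,
$$w\in C_tH^{2+\sigma}\cap C^1_tH^{1+\sigma},\qquad \Box w\in L^\infty_tH^{1+\sigma}.$$
Put $u=\eta w$, with $\eta$ as before, and $f=\Box u+\kappa|u|$. Then $(u,f)\in\mathcal A$, and $u$ has the same regularity as $w$. In particular $u\in H^2(Q_T)$, so the standard loss has infimum zero.

Strichartz's estimate [23] is $\|U(t)h\|_{L^{2(d+1)/(d-1)}_{t,x}}\le C\|h\|_{H^{1/2}}$. Interpolating it with the $L^2$ bound and using Duhamel's formula gives
$$A\in L^p,\qquad \frac12-\frac1p=\frac{2\sigma}{d+1}.$$
Sobolev's inequality also gives $\int_QA^2\le Cr^{2\sigma-d}|Q|$ on cubes of side $r$.

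Let $\psi\in\Psi_{2T}$ and $r_0>0$. On $\{|\psi|>r_0\}$, use the cube bound and the sets $E_r$ from (3.16). On the complement, separate the regions $A^2\le c\rho/2$ and $A^2>c\rho/2$, with $c$ from Lemma 2.1(b). This yields
$$\|\psi A\|_2^2\le\big(Cr_0^{2\sigma-d}+c\rho/2\big)\|\psi\|_2^2+Cr_0^2\rho^{1-p/2}.$$
Choose $r_0$ so that $Cr_0^{2\sigma-d}=c\rho/2$. Then Lemma 2.1(b) gives
$$\mathfrak m(\rho)\le C\rho^{-2/(d-2\sigma)-(p/2-1)}.$$
As $\sigma\to1/2$, the exponent tends to $-4/(d-1)$. ∎

## 4. High-dimensional problems: the case $d=10$

The high-dimensional experiments in [4] use $d=10$, where our bounds do not require (LS). Under (H1)–(H3), the worst-case rates for compactly supported data are as follows.

| Nonlinearity | Data | Penalty error for large $\rho$ |
|---|---|---|
| $0$ | $\mathcal D^{1/2}$ | $\asymp\rho^{-1/7}$ |
| $0$ | $\mathcal D^{2}$ | $\asymp\rho^{-5/7}$ |
| $0$ | $\mathcal D^s$, $s>11/2$ | $0$ |
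| $\kappa\lvert u\rvert$, $\kappa$ small | $C_c^\infty$ | $\rho^{-4/9+o(1)}$ |

In every row, the standard PINN loss has infimum zero. For the linear equation, some data in $C^6\times C^5$ have positive penalty error for every $\rho$. For the example in the first row, the near-minimizers lie at distance of order $\rho^{-1/14}$ from $\mathcal A$, so accuracy $\delta$ requires a penalty of order $\delta^{-14}$.
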